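# THE EXACT WORST-CASE NUMBER OF FULL-BATCH PASSES FOR SUFFICIENT DESCENT IN LEARNING EXAMPLE WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The gradient of the validation loss with respect to example weights contains an inverse Hessian, which Liu, Cao and Fan (2022) replace by the inverse of its diagonal. We ask how much work a weight update needs in order to point downhill. Suppose that the training Hessian and the second moment of the example gradients are positive definite, with spectra in known intervals of ratios $\kappa$ and $\rho$. We count full-batch passes of matrix–vector products, and we ask for a direction whose cosine with the negative gradient is at least a positive constant independent of the dimension. We prove that the worst-case number of passes is exactly the integer part of a ratio of two elliptic integrals. As $\kappa,\rho\to\infty$, it is asymptotic to $\frac{\pi}{4}\sqrt{\kappa\rho}/\mathrm{AGM}(\sqrt\kappa,\sqrt\rho)$, where AGM is the arithmetic–geometric mean. A new recurrence attains this number. With one pass fewer, every randomized method obtains a vanishing expected cosine on some high-dimensional quadratic problems, even when the Hessian diagonal is free. Finally, whenever $(\sqrt\kappa-1)(\sqrt\rho-1)>2$, we give a two-dimensional problem on which the combined algorithm of Liu et al. makes the weights worse for all positive step sizes.

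## 1 INTRODUCTION

A common remedy for imbalanced data is to weight the training examples and to learn the weights from a balanced validation set. The quality of a weight vector is the validation loss of the model trained with it. The gradient of this quantity, called the hypergradient, involves the inverse Hessian of the training loss, so practical methods approximate it.

Ren et al. (2018) and Hu et al. (2019) differentiate through one training step, which amounts to replacing the Hessian by a multiple of the identity. Liu et al. (2022) seek more accurate weights. They start from the implicit function theorem, keep the diagonal of the Hessian, and alternate the resulting update with that of Hu et al. Their analysis follows the validation loss of the model that the algorithm carries along. However, this model is moved with the same approximation as the weights. Its progress does not show that the weights have improved.

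The answer depends on two condition numbers. One is $\kappa$, that of the Hessian. The other is $\rho$, that of the unweighted second moment of the example gradients, which measures how unevenly the data represent different directions. For instance, if two groups of examples have unit gradients along the two axes of a plane, then $\rho$ is the ratio of the group sizes. Earlier work gives sufficient conditions for particular approximations to be descent directions (Shaban et al., 2019; Geng et al., 2021; Fung et al., 2022). We know of no result on what the best possible approximation costs.

In this paper, we determine that cost exactly. We assume that both matrices are positive definite with known spectral bounds, and that the data are read through full-batch matrix–vector products. For $\kappa,\rho>1$, define

$$a=\frac{2\sqrt\kappa}{\kappa-1},\qquad b=\frac{2\sqrt\rho}{\rho-1},\qquad \mathcal I(y)=\int_0^y\frac{dr}{\sqrt{(1+a^2r^2)(1+b^2r^2)}} .$$

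Then the worst-case number of passes for a descent direction with a dimension-free angle is

$$n^*(\kappa,\rho)=\left\lfloor \frac{\mathcal I(\infty)}{\mathcal I(1)}\right\rfloor. \tag{1}$$

First, we give a deterministic method that uses $n^*$ passes and never reads the Hessian diagonal. Then, we prove that $n^*-1$ passes fail, even with randomization, parallel queries and free access to that diagonal. Thus the diagonal does not save a single pass in the worst case. Finally, we show that repeating the cheap updates is no remedy. If $(\sqrt\kappa-1)(\sqrt\rho-1)>2$, there is a problem on which every constraint step of Liu et al. lowers the monitored validation loss, while all the weights produced are worse than the initial ones.

Section 2 defines the problem and the cost model. Section 3 describes the optimal method, and Section 4 describes the lower bounds. Sections 5 and 6 discuss earlier work and open questions. Appendix A contains the formal statements and all proofs.

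## 2 PRELIMINARIES AND NOTATIONS

Let $f_1,\dots,f_N$ be twice continuously differentiable training losses of a parameter $\theta\in\mathbb R^K$, and let $\mathcal L_{val}$ be a differentiable validation loss. Put $F(\theta)=(\nabla f_1(\theta),\dots,\nabla f_N(\theta))$. We are given weights $w$ and a trained model $\theta$, so that $F(\theta)w=0$. At this point we write

$$F=F(\theta),\qquad G=FF^T,\qquad H=\sum_i w_i\nabla^2f_i(\theta),\qquad g=\nabla\mathcal L_{val}(\theta).$$

If $H\succ0$, then $\theta$ continues to a local minimizer $\theta^*(w')$ of $\sum_i w_i'f_i$ for $w'$ near $w$. The objective for the weights is $\Psi(w')=\mathcal L_{val}(\theta^*(w'))$, and implicit differentiation gives

$$-\nabla\Psi(w)=F^Tx,\qquad x=H^{-1}g. \tag{2}$$

Norms are Euclidean or spectral. We write $\cos(y,y')$ for the cosine of the angle between two vectors, with the value $0$ if either vector is zero.

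**The Existing Updates.** In the form used by Liu et al. (2022), the update of Hu et al. computes a trial model $\hat\theta$ by one training step and sets

$$\Delta w=\eta\,F(\theta)^T\nabla\mathcal L_{val}(\hat\theta). \tag{3}$$

Let $h$ hold the reciprocals of the diagonal entries of the current Hessian. The constraint step of Liu et al. is

$$\Delta w=\eta'F(\theta)^T\mathrm{diag}(h)\nabla\mathcal L_{val}(\theta),\qquad \Delta\theta=-\mathrm{diag}(h)F(\theta)\Delta w. \tag{4}$$

Their combined algorithm interleaves Eq. 3, training steps on $\theta$, and Eq. 4.

**The Problem Class.** We assume that $g\ne0$ and that the spectra of $H$ and $G$ lie in known positive intervals with endpoint ratios $\kappa>1$ and $\rho>1$. The condition $G\succ0$ is also implicit in Theorem 3 of Liu et al., whose proof divides by an eigenvalue that vanishes when $G$ is singular. Dividing $H$ and $F$ by known positive constants does not change the direction in Eq. 2. We therefore define the class $\mathcal C(\kappa,\rho)$ by

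$$\|H-I\|\le\alpha=\frac{\kappa-1}{\kappa+1},\qquad \|G-I\|\le\beta=\frac{\rho-1}{\rho+1}.$$

Note that $a=\sqrt{1-\alpha^2}/\alpha$ and $b=\sqrt{1-\beta^2}/\beta$.

**Counting Passes.** In a *pass of width $B$*, an algorithm submits at most $B$ triples $(\theta',v,d)\in\mathbb R^K\times\mathbb R^K\times\mathbb R^N$. They may depend arbitrarily on the answers of earlier passes. For each triple it receives

$$(f_i(\theta'))_{i\le N},\quad F(\theta')d,\quad F(\theta')^Tv,\quad F(\theta')F(\theta')^Tv,\quad \sum_i d_i\nabla^2f_i(\theta')v. \tag{5}$$

All of these can be accumulated in one sweep over the data. The given $\theta$ and $w$, the whole function $\mathcal L_{val}$, and the diagonal of every matrix $\sum_id_i\nabla^2f_i(\theta')$ are free. Thus Eq. 4 costs one pass. The model does not cover methods that store all of $F$ or $G$, or that change their queries between mini-batches.

We say that *$n$ passes suffice* if there are a width $B$, a constant $c>0$ and a possibly randomized $n$-pass algorithm with the following property. On every problem in $\mathcal C(\kappa,\rho)$, for all $K$ and $N$, its output $d$ satisfies $\cos(d,F^Tx)\ge c$ with probability at least $2/3$. A small step along such a $d$ decreases $\Psi$.

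## 3 NEW METHOD OF UPDATING THE WEIGHTS

We look for $d=F^Tz$ with $\langle z,Gx\rangle>0$. One way is to approximate $x$ to relative error below $\rho^{-1/2}$. For $\kappa,\rho\ge2$, Chebyshev iteration does this in $O(\sqrt\kappa\log\rho)$ passes. That approach ignores the products with $G$, which the same passes provide. Section 3.1 gives the coefficients of a method that uses both matrices, and Section 3.2 gives the method.

### 3.1 A Polygon on the Unit Circle

For $n\ge1$, we take points $P_j=(s_j,t_j)$ that move along a quarter of the unit circle from $P_0=(0,1)$ to $P_{n+1}=(1,0)$ and satisfy

$$\frac{s_js_{j+1}}{\alpha}+\frac{t_jt_{j+1}}{\beta}=\lambda_n\qquad(0\le j\le n) \tag{6}$$

for a constant $\lambda_n$. If $\kappa=\rho$, the points are equally spaced. In general they are values of Jacobi's elliptic functions at equally spaced arguments.

Lemma 1 in Appendix A.1 constructs the points and shows that $\lambda_n>1$ exactly when $n\ge n^*$. If $\lambda_n>1$, they yield an algorithm. If $\lambda_n\le1$, they yield a hard instance.

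### 3.2 A Coupled Recurrence and Its Implementation

For $1\le k\le n$, let

$$\sigma_k=s_{k+1}-s_{k-1}>0,\qquad \tau_k=t_{k-1}-t_{k+1}>0 .$$

Algorithm 1 keeps one sequence to be multiplied by $H$ and another to be multiplied by $G$. At each step, both move along a common direction $p_k$.

> **Algorithm 1: A Descent Direction for the Example Weights**
>
> **Input:** The validation gradient $g$; the bounds $\alpha,\beta$; the number of passes $n\ge n^*$
>
> 1. Compute $\lambda_n$ and the points in Eq. 6. Set $\mu=\sqrt{\lambda_n}$, $\bar\alpha=\mu\alpha$, $\bar\beta=\mu\beta$.
> 2. Let $X=(I-H)/\bar\alpha$ and $Y=(I-G)/\bar\beta$. Set $u_0=u_1=v_0=v_1=0$.
> 3. For $k=1,\dots,n$:
>    - $y_k=Xu_k-u_{k-1}+s_kg/\bar\alpha$ and $y_k'=Yv_k-v_{k-1}$
>    - $p_k=2(\sigma_ky_k+\tau_ky_k')/(\sigma_k^2+\tau_k^2)$
>    - $u_{k+1}=u_{k-1}+\sigma_kp_k$ and $v_{k+1}=v_{k-1}+\tau_kp_k$
> 4. Set $z=t_1^{-1}\sum_{k=1}^n t_k\tau_k\,p_k$.
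>
> **Output:** The direction $d=F^Tz$

The step $k=1$ needs no data, each later step needs one pass, and the output needs one more. The method therefore uses $n$ passes of width two and stores a constant number of vectors.

Theorem 1 in Appendix A.2 gives an explicit positive lower bound on $\cos(d,F^Tx)$. At $n=n^*$ this bound can be small, because $\lambda_n$ can be close to $1$. For $\kappa,\rho\ge2$, a constant factor more passes guarantee a cosine of order at least $\max(\kappa,\rho)^{-2}$.

## 4 LOWER BOUNDS

In this section, we build the hard instances, apply them to arbitrary methods, and then examine the combined algorithm of Liu et al.

### 4.1 Setup of the Hard Instances

**Training Losses.** Given $H\succ0$ and a matrix $F$ with columns $F_i$ and $F\mathbf 1=0$, we use

$$f_i(\theta)=\frac1{2N}\theta^TH\theta+\langle F_i,\theta\rangle. \tag{7}$$

At $w=\mathbf 1$ and $\theta=0$, these losses have the prescribed $H$ and $F$. Moreover,

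$$F(\theta)=F+\frac1NH\theta\mathbf 1^T,\qquad \theta^*(w')=-\frac{N}{\mathbf 1^Tw'}H^{-1}Fw'\quad\text{if }\mathbf 1^Tw'>0. \tag{8}$$

Hence $\Psi$ is defined for all weights with a positive sum.

**One Path with Two Grounded Ends.** For $n<n^*$, Lemma 2 turns the polygon into a normalized weighted Laplacian $L$ of the path $0,1,\dots,n$. The matrices

$$J_H=L+e_0e_0^T,\qquad J_G=L+e_ne_n^T \tag{9}$$

have condition numbers at most $\kappa$ and $\rho$. They send the kernel vector of $L$ to opposite ends of the path. As a result, the validation gradient sits at one end and the hypergradient at the other.

**Hiding the Path.** We replace each vertex by a large block and place an independent random rotation on each edge, so that a pass advances by only one edge. A final doubling of the space makes every diagonal entry of $H$ equal to $1$.

### 4.2 Results for All Methods

Theorem 2 in Appendix A.3 shows that, on these instances, any method with $n<n^*$ passes has expected squared cosine at most $128B(n+1)^3/K$. It also covers large changes of the weights. As $K\to\infty$, no output removes more than a vanishing fraction of $\Psi$ in expectation, although some positive weights achieve $\Psi=0$.

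Together with Algorithm 1, this proves Eq. 1 (Theorem 3 in Appendix A.4). Table 1 evaluates the formula.

Table 1: The exact number of passes $n^*(\kappa,\rho)$

| | $\rho=10$ | $\rho=10^2$ | $\rho=10^3$ | $\rho=10^4$ |
|---|---|---|---|---|
| $\kappa=10$ | 2 | 4 | 5 | 7 |
| $\kappa=10^2$ | 4 | 7 | 12 | 18 |
| $\kappa=10^3$ | 5 | 12 | 24 | 40 |
| $\kappa=10^4$ | 7 | 18 | 40 | 78 |

The formula has three consequences. First, one pass suffices exactly when $(\sqrt\kappa-1)(\sqrt\rho-1)<2$. In that range Algorithm 1 returns a positive multiple of $F^Tg$, so the diagonal in Eq. 4 does not enlarge the range. Second, the count is symmetric in $\kappa$ and $\rho$, although only $H$ is inverted in Eq. 2. Third, the smaller condition number dominates. For $\kappa,\rho\ge2$,

$$n^*=\Theta\!\left(\sqrt{\min(\kappa,\rho)}\,\bigl(1+|\log(\kappa/\rho)|\bigr)\right). \tag{10}$$

In particular, without a bound on $\rho$, no dimension-free number of passes suffices.

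### 4.3 Results for the Combined Method

The combined algorithm makes many passes in total, so one may hope that its later updates correct its earlier ones. Theorem 4 in Appendix A.5 shows that they need not. Whenever $(\sqrt\kappa-1)(\sqrt\rho-1)>2$, there is a problem with $K=2$ on which Eq. 3 and Eq. 4 both push the weights the wrong way at every step.

For integer $\rho$, the examples can be arranged in two groups of size ratio $1:\rho$, with initial gradients of equal length. At the ratio $1:100$, a Hessian with condition number $1.5$ is already enough for this failure.

## 5 RELATED WORK

The closest results concern either approximate hypergradients or optimal matrix–vector methods.

**Approximate Hypergradients.** Besides the identity and the diagonal, the inverse Hessian has been approximated by Neumann series (Lorraine et al., 2020) and Kronecker factors (Liao et al., 2026). Grazzi et al. (2020) bound the errors of iterative approximations, and Ivanova & Ablin (2023) study failures of warm-started reweighting. Shaban et al. (2019), Geng et al. (2021) and Fung et al. (2022) give sufficient conditions for descent that involve the conditioning of the parameter Jacobian, which is $F$ here. These conditions concern specific updates. The inequality $(\sqrt\kappa-1)(\sqrt\rho-1)<2$ is the classical condition for $HG+GH$ to be positive definite (Strang, 1962; Nicholson, 1979). Eq. 1 extends it to every number of passes and to every algorithm in our model.

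**Optimal Matrix–Vector Methods.** For one positive definite matrix, the basic method is Chebyshev iteration (Golub & Varga, 1961), and lower bounds go back to Nemirovsky & Yudin (1983). Dereziński et al. (2026) prove an $\Omega(\sqrt\kappa\log(1/\varepsilon))$ bound for randomized linear solvers. Ji & Liang (2023) give lower bounds for solving bilevel problems. These bounds concern accurate solutions. They do not determine the cost of descent, which by Eq. 10 can be far below $\sqrt\kappa$.

Several tools below are borrowed. Tridiagonal hard instances are classical. Lemma 3 is a linear form of pointer chasing (Nisan & Wigderson, 1993), and it uses the standard conditioning property of Haar matrices, a version of which appears in Dereziński et al. (2026). We found the recurrence by converting orthogonality relations into fixed steps, in the manner of Drori & Taylor (2020). The parametrization in Lemma 1 is the one Jacobi used for Poncelet polygons. To our knowledge, the formula in Eq. 1, the recurrence and the extremal pair in Eq. 9 are new.

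## 6 CONCLUSION

For positive definite $H$ and $G$ with known spectral bounds, we found the exact worst-case number of full-batch passes that a sufficient descent direction for the example weights requires. The Hessian diagonal does not reduce this number, and iterating the diagonal update can make the weights worse. These are worst-case statements, so they do not contradict the empirical gains reported by Liu et al. (2022). We have not determined the best cosine for a given $n\ge n^*$, or the cost of descent with mini-batch access.

## A APPENDIX

### A.1 Existence of the Polygon

We use Jacobi's functions with modulus $k\in[0,1)$ (Whittaker & Watson, 1927, Chapter 22). If $u=\int_0^\vartheta(1-k^2\sin^2\varphi)^{-1/2}d\varphi$, then $\mathrm{sn}\,u=\sin\vartheta$, $\mathrm{cn}\,u=\cos\vartheta$ and $\mathrm{dn}\,u=(1-k^2\sin^2\vartheta)^{1/2}$. Their addition theorem gives

$$\mathrm{cn}\,u\;\mathrm{cn}(u+\omega)+\mathrm{dn}\,\omega\;\mathrm{sn}\,u\;\mathrm{sn}(u+\omega)=\mathrm{cn}\,\omega. \tag{11}$$

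**Lemma 1.** *For every $n\ge1$ there are $\lambda_n\in(0,1/\max(\alpha,\beta))$ and angles $0=\vartheta_0<\dots<\vartheta_{n+1}=\pi/2$ such that $s_j=\sin\vartheta_j$ and $t_j=\cos\vartheta_j$ satisfy Eq. 6. Moreover, $\lambda_n>1$ if and only if $n\ge n^*$.*

*Proof.* Regard $\Lambda=\mathcal I(\infty)/\mathcal I(1)$ as a continuous function of $(\alpha,\beta)\in(0,1)^2$. Increasing $\alpha$ decreases $a$ to some $a'$ and multiplies the integrand by $\sqrt{(1+a^2r^2)/(1+a'^2r^2)}$. This factor increases strictly with $r$. Hence $\Lambda-1$, the ratio of the integrals over $[1,\infty)$ and $[0,1]$, increases strictly with $\alpha$. The same holds for $\beta$.

Now consider $\Lambda(\lambda\alpha,\lambda\beta)$. As $\lambda\uparrow1/\max(\alpha,\beta)$, at least one of $a,b$ tends to zero, so $\mathcal I(\infty)\to\infty$ while $\mathcal I(1)\le1$. As $\lambda\downarrow0$, both $a$ and $b$ tend to infinity. The bounds

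$$\mathcal I(\infty)-\mathcal I(1)\le\frac1{ab},\qquad \mathcal I(1)\ge\frac{\arctan\max(a,b)}{\max(a,b)}$$

then give $\Lambda\to1$. Therefore a unique $\lambda_n$ satisfies $\Lambda(\lambda_n\alpha,\lambda_n\beta)=n+1$. It exceeds $1$ exactly when $n+1>\Lambda(\alpha,\beta)$, that is, when $n\ge n^*$.

Put $\tilde\alpha=\lambda_n\alpha$ and $\tilde\beta=\lambda_n\beta$, and let $\tilde a,\tilde b,\tilde{\mathcal I}$ be the corresponding quantities. We may assume $\tilde\beta\le\tilde\alpha$, because reversing the points and exchanging their coordinates exchanges the two parameters. Take $k^2=1-\tilde a^2/\tilde b^2$. The substitution $\tilde br=\tan\varphi$ gives

$$\tilde b\,\tilde{\mathcal I}(y)=\int_0^{\arctan(\tilde by)}(1-k^2\sin^2\varphi)^{-1/2}d\varphi .$$

Let $\omega=\tilde b\,\tilde{\mathcal I}(1)$. Then $\mathrm{cn}\,\omega=\tilde\beta$ and $\mathrm{dn}^2\omega=\tilde\beta^2(1+\tilde a^2)=\tilde\beta^2/\tilde\alpha^2$. Also, $(n+1)\omega=\tilde b\,\tilde{\mathcal I}(\infty)$ corresponds to the angle $\pi/2$. Set $s_j=\mathrm{sn}(j\omega)$ and $t_j=\mathrm{cn}(j\omega)$. Dividing Eq. 11 by $\tilde\beta$ gives $s_js_{j+1}/\tilde\alpha+t_jt_{j+1}/\tilde\beta=1$, which is Eq. 6. □

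### A.2 Descent Proof of the New Method

**Theorem 1.** *Let $n\ge n^*$, $\mu=\sqrt{\lambda_n}$ and $\gamma=1-1/\mu>0$. On every problem in $\mathcal C(\kappa,\rho)$, the output of Algorithm 1 satisfies*

$$\langle d,F^Tx\rangle\ge\gamma\|x\|^2,\qquad \cos(d,F^Tx)\ge\frac{\gamma^2}{200\mu}.$$

*Proof.* We have $\|X\|,\|Y\|\le1/\mu$ and

$$Xx=\frac{x-g}{\bar\alpha},\qquad Yx=\frac{x-Gx}{\bar\beta},\qquad \frac{s_js_{j+1}}{\bar\alpha}+\frac{t_jt_{j+1}}{\bar\beta}=\mu. \tag{12}$$

In particular, $t_1=\mu\bar\beta$. Define $U_k=s_kx-u_k$ and $V_k=t_kx+v_k$. For $0\le k\le n$, let

$$\mathcal E_k=\|U_{k+1}\|^2+\|U_k\|^2-2\langle U_{k+1},XU_k\rangle+\|V_{k+1}\|^2+\|V_k\|^2-2\langle V_{k+1},YV_k\rangle .$$

The norm bounds on $X$ and $Y$ give

$$\mathcal E_k\ge\gamma\bigl(\|V_k\|^2+\|V_{k+1}\|^2\bigr)\ge0. \tag{13}$$

By the recurrence, $U_{k+1}-U_{k-1}=\sigma_k(x-p_k)$ and $V_{k+1}-V_{k-1}=-\tau_k(x-p_k)$. Since $X$ and $Y$ are symmetric, for $1\le k\le n$ we obtain

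$$\mathcal E_k-\mathcal E_{k-1}=\langle x-p_k,\ \sigma_kA_k-\tau_kA_k'\rangle,$$

where $A_k=U_{k+1}+U_{k-1}-2XU_k$ and $A_k'=V_{k+1}+V_{k-1}-2YV_k$. By Eq. 12,

$$A_k=\Bigl(s_{k+1}+s_{k-1}-\frac{2s_k}{\bar\alpha}\Bigr)x-\sigma_kp_k+2y_k,$$

$$A_k'=\Bigl(t_{k+1}+t_{k-1}-\frac{2t_k}{\bar\beta}\Bigr)x+\tau_kp_k-2y_k'+\frac{2t_k}{\bar\beta}Gx .$$

In $\sigma_kA_k-\tau_kA_k'$, the terms with $p_k,y_k,y_k'$ cancel by the definition of $p_k$. The coefficient of $x$ is

$$\|P_{k+1}\|^2-\|P_{k-1}\|^2-2\left(\frac{s_k(s_{k+1}-s_{k-1})}{\bar\alpha}+\frac{t_k(t_{k+1}-t_{k-1})}{\bar\beta}\right)=1-1-2(\mu-\mu)=0 .$$

Only the term with $Gx$ remains, so

$$\mathcal E_k-\mathcal E_{k-1}=-2\mu\,\frac{t_k\tau_k}{t_1}\langle x-p_k,Gx\rangle .$$

From $U_0=0$, $U_1=s_1x$, $V_0=x$ and $V_1=t_1x$ we get $\mathcal E_0=2(1-\mu)\|x\|^2+2\mu\langle x,Gx\rangle$. Summing the differences yields

$$\mathcal E_k=2(1-\mu)\|x\|^2+2\mu\langle x-S_k,Gx\rangle,\qquad S_k=\sum_{j=1}^k\frac{t_j\tau_j}{t_1}(x-p_j). \tag{14}$$

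The sum $\sum_{j=1}^nt_j\tau_j$ telescopes to $t_0t_1-t_nt_{n+1}=t_1$. Hence $x-S_n=z$. Now $\mathcal E_n\ge0$ gives $\langle z,Gx\rangle\ge\gamma\|x\|^2$, which is the first claim.

For the second claim, let $\nu=\max_{0\le j\le n+1}\|V_j\|\ge\|x\|$. We can write $S_k=\sum_{j=1}^k(t_j/t_1)(V_{j-1}-V_{j+1})$. The coefficients $t_j/t_1$ are nonnegative and decrease from $1$, and all partial sums of $V_{j-1}-V_{j+1}$ have norm at most $4\nu$. Summation by parts gives $\|S_k\|\le4\nu$.

Since $\|G\|\le2$, Eq. 13 and Eq. 14 imply $\gamma\nu^2\le20\mu\nu\|x\|$. Thus $\|z\|\le5\nu\le100\mu\|x\|/\gamma$. Finally, $\|d\|\,\|F^Tx\|\le2\|z\|\,\|x\|$, and the cosine bound follows. □

To obtain the polynomial bound in Section 3.2, let $\kappa,\rho\ge2$ and take $n=n^*(2\kappa,2\rho)$. This is $O(n^*(\kappa,\rho))$ by Eq. 10. We have $(1+1/\kappa)\frac{\kappa-1}{\kappa+1}\le\frac{2\kappa-1}{2\kappa+1}$, and likewise for $\rho$. The monotonicity of $\Lambda$ then gives $1+1/\max(\kappa,\rho)<\lambda_n<3$. Hence the cosine is $\Omega(\max(\kappa,\rho)^{-2})$.

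### A.3 Proof of the Lower Bound

**Lemma 2.** *Let $0\le n<n^*$. There are symmetric tridiagonal matrices $J_H,J_G$ and a positive vector $\chi$, indexed by $0,\dots,n$, such that*

$$\|J_H-I\|\le\alpha,\qquad\|J_G-I\|\le\beta,\qquad J_H\chi=\chi_0e_0,\qquad J_G\chi=\chi_ne_n .$$

*Proof.* For $n=0$, take $J_H=J_G=\chi=1$. For $n\ge1$, Lemma 1 gives $\lambda_n\le1$. Put $\tilde\alpha=\lambda_n\alpha$, $\tilde\beta=\lambda_n\beta$ and $D=\mathrm{diag}(\tilde\alpha,\tilde\beta)$.

Let $1\le j\le n$. By Eq. 6, the points $P_{j-1}$ and $P_{j+1}$ lie on the line $\{y:\langle y,D^{-1}P_j\rangle=1\}$. The point $DP_j$ lies on the same line and strictly inside the unit circle, so it lies strictly between them. Starting from $m_0=1$, we can therefore choose positive numbers $m_1,\dots,m_n$ such that

$$(m_{j-1}+m_j)\,DP_j=m_{j-1}P_{j-1}+m_jP_{j+1}. \tag{15}$$

Let $\chi_j=\sqrt{m_j}$ and $q_j=m_{j-1}m_j/(m_{j-1}+m_j)$. Define the symmetric matrix $L$ by

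$$y^TLy=\sum_{j=1}^nq_j\Bigl(\frac{y_j}{\chi_j}-\frac{y_{j-1}}{\chi_{j-1}}\Bigr)^2,$$

and define $J_H,J_G$ by Eq. 9. Since $L\chi=0$, the two equations for $\chi$ hold.

It remains to find the extreme eigenvalues. In the coordinates $\phi_j=y_j/\chi_j$, the matrix $J_H$ acts by

$$(\mathcal J\phi)_j=\frac{q_j(\phi_j-\phi_{j-1})+q_{j+1}(\phi_j-\phi_{j+1})}{m_j},$$

where $q_0=m_0$, $\phi_{-1}=0$, and terms containing $q_{n+1}$ are zero. Put $\sigma_0=s_1$. For $0\le j\le n$ we have

$$\frac{q_j\sigma_j}{m_j}=s_{j+1}-\tilde\alpha s_j,\qquad \frac{q_{j+1}\sigma_{j+1}}{m_j}=\tilde\alpha s_{j+1}-s_j. \tag{16}$$

The first identity at $j=0$ holds because $s_0=0$. The second at $j=n$ holds because Eq. 6 gives $s_n=\tilde\alpha$. All other cases are the first coordinate of Eq. 15.

Take $\phi_j=s_j+s_{j+1}$. Then $\phi_j-\phi_{j-1}=\sigma_j$, and subtracting the identities in Eq. 16 gives $\mathcal J\phi=(1-\tilde\alpha)\phi$. Next take $\phi_j=(-1)^j(s_{j+1}-s_j)$. Then $\phi_j-\phi_{j-1}=(-1)^j\sigma_j$, and adding the identities gives $\mathcal J\phi=(1+\tilde\alpha)\phi$.

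The tridiagonal matrix $J_H$ has negative entries next to its diagonal. By the Perron–Frobenius theorem, a positive eigenvector belongs to its smallest eigenvalue, and an eigenvector with alternating signs belongs to its largest. Hence $\|J_H-I\|=\tilde\alpha\le\alpha$.

Reversing the path replaces $m_j$ by $m_{n-j}$ and $P_j$ by $P_{n+1-j}$, and it preserves Eq. 15. The same argument with the second coordinate gives $\|J_G-I\|=\tilde\beta\le\beta$. □

**Lemma 3.** *Let $Q_1,\dots,Q_{n+1}$ be independent Haar orthogonal $M\times M$ matrices. Fix a unit vector $\xi_0$ and put $\xi_j=Q_j\xi_{j-1}$. An algorithm runs for $n$ rounds. In each round it chooses, from the answers of earlier rounds, at most $B'$ vectors $y$ for each $j$, and it receives $Q_jy$ and $Q_j^Ty$. Let $\ell=2B'n+1$. Then every output $\hat\xi$ of norm at most one satisfies*

$$\mathbb E\langle\hat\xi,\xi_{n+1}\rangle^2\le\frac{2(n+1)\ell}{M}.$$

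*Proof.* We may fix the algorithm's random seed. We may also assume $M\ge2\ell$, since otherwise the bound is trivial. Within each round, reveal the answers in the order $Q_{n+1},Q_n,\dots,Q_1$. Let $\Pi_j^r$ project onto the span of the vectors $y$ and $Q_j^Ty$, taken over the queries to $Q_j$ in the first $r$ rounds. Its rank is less than $\ell$, and these answers determine $Q_j\Pi_j^r$.

At every moment, conditionally on the revealed answers, the matrices are independent. Each is a uniformly random isometry between the orthogonal complements of its known domain and its known range. This follows by induction on the answers. In suitable bases, a new answer reveals at most one column or one row of one such isometry, and the rest of a Haar matrix is again Haar.

Consider a moment at which $Q_j$ has answered exactly $j-1$ rounds. Let $\Pi$ be a projector of rank at most $\ell$ that is determined at this moment. Condition also on $Q_1,\dots,Q_{j-1}$. Then

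$$\xi_j=Q_j\Pi_j^{j-1}\xi_{j-1}+\zeta,$$

where the first term is fixed, and $\zeta$ is uniform on a centered sphere of radius at most one in a subspace of dimension at least $M/2$. The cross term has mean zero, so

$$\mathbb E\|\Pi\xi_j\|^2\le\mathbb E\|\Pi_j^{j-1}\xi_{j-1}\|^2+\frac{2\ell}M. \tag{17}$$

For $j\le n$, apply Eq. 17 with $\Pi=\Pi_{j+1}^j$. This is allowed because $Q_{j+1}$ answers round $j$ before $Q_j$ does. For $j=n+1$, apply it at the end, with the projector onto the span of $\hat\xi$. Since $\Pi_1^0=0$, adding these $n+1$ inequalities proves the claim. □

**Theorem 2.** *Let $0\le n<n^*$ and $B,M\ge1$, and put $K=2(n+1)M$, $N=2K$ and $\delta=128B(n+1)^3/K$. There is a distribution on problems in $\mathcal C(\kappa,\rho)$ of this size, with strongly convex quadratic losses, $w=\mathbf 1$ and unit Hessian diagonal, such that every randomized algorithm with $n$ passes of width $B$ obeys the following bounds.*

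*(a) If it outputs a direction $d$, then $\mathbb E\cos^2(d,F^Tx)\le\delta$.*

*(b) If it outputs weights $w'$ with a positive sum, then $\mathbb E\,\Psi(w')\ge(1-\kappa^2\rho\,\delta)\Psi(\mathbf 1)$.*

*Here $\Psi(\mathbf 1)$ is a positive constant, and on every problem some positive weights achieve $\Psi=0$.*

*Proof.* **Construction.** Take $J_H,J_G,\chi$ from Lemma 2, and write $J_G=CC^T$ with $C$ lower bidiagonal. Take $Q_j,\xi_j$ from Lemma 3. Put $O_0=I$ and $O_j=Q_j\cdots Q_1$, and define

$$O=\mathrm{diag}(O_0,\dots,O_{n-1},O_n),\qquad O'=\mathrm{diag}(O_0,\dots,O_{n-1},O_{n+1}),$$

$$\hat H=O(J_H\otimes I)O^T,\qquad \hat F=O(C\otimes I)O'^T,\qquad \hat g=e_0\otimes\xi_0 .$$

We have $J_H^{-1}e_0=\chi/\chi_0$ and $C^T\chi=\chi_nC^{-1}e_n=(\chi_n/C_{nn})e_n$. Therefore

$$\hat F^T\hat H^{-1}\hat g=\frac{\chi_n}{\chi_0C_{nn}}\;e_n\otimes\xi_{n+1}. \tag{18}$$

Let $R=\frac1{\sqrt2}\begin{pmatrix}I&I\\ I&-I\end{pmatrix}$, $Z=R\,\mathrm{diag}(\hat F,I)$ and $\epsilon=\sqrt{1-\beta}/4$. Set

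$$H=R\,\mathrm{diag}(\hat H,2I-\hat H)\,R,\qquad F=\tfrac1{\sqrt2}(Z,\,-Z),\qquad g=\epsilon R\begin{pmatrix}\hat g\\0\end{pmatrix}.$$

Use the training losses in Eq. 7 and $\mathcal L_{val}(\theta)=\frac12\|\theta+g\|^2$. Then $F\mathbf 1=0$, $\|H-I\|\le\alpha$ and $\|FF^T-I\|\le\beta$. Both diagonal blocks of $H$ equal $I$.

The vector $F^TG^{-1}Hg$ has sum zero and norm at most $2\epsilon/\sqrt{1-\beta}=1/2$. By Eq. 8, the positive weights $\mathbf 1+F^TG^{-1}Hg$ give $\theta^*=-g$, and hence $\Psi=0$.

**Simulating a pass.** The validation loss is not random. Also $\sum_id_i\nabla^2f_i=(\mathbf 1^Td/N)H$, so the free diagonals carry no information. By Eq. 8,

$$F(\theta')F(\theta')^Tv=Gv+\tfrac1N\langle H\theta',v\rangle H\theta' .$$

Thus all answers in Eq. 5 are determined by $H\theta'$, $Hv$, $F^T\theta'$, $F^Tv$, $Fd$ and $Gv$. These need eight products with $\hat H$, $\hat F$, $\hat F^T$ or $\hat F\hat F^T$, on vectors that are known before the pass.

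Each of these four matrices is block tridiagonal. Its blocks are known multiples of $I$, $Q_j$ or $Q_j^T$, and each $j$ occurs in at most two blocks. For the last matrix, this uses $\hat F\hat F^T=O(J_G\otimes I)O^T$. Hence one pass can be simulated by one round of Lemma 3 with $B'=16B$, and then $\ell\le32B(n+1)$.

**Part (a).** By Eq. 18, $F^Tx$ is a nonzero multiple of $E\xi_{n+1}$ for a fixed linear isometry $E:\mathbb R^M\to\mathbb R^N$. Apply Lemma 3 to $\hat\xi=E^Td/\|d\|$, with $\hat\xi=0$ if $d=0$. This gives

$$\mathbb E\cos^2(d,F^Tx)\le\frac{64B(n+1)^2}{M}=\delta .$$

**Part (b).** The row space of $F$ is the fixed subspace $\{(y,-y)\}$. Let $d$ be the projection of $w'$ onto it, which the algorithm can compute. Let $A=H^{-1}F$. The ratio of its extreme nonzero singular values is at most $\kappa\sqrt\rho$, and $A^Tg=F^Tx$. Hence

$$\cos^2(g,Ad)\le\kappa^2\rho\,\cos^2(d,F^Tx).$$

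By Eq. 8, $\theta^*(w')$ is a multiple of $Ad$, so $\Psi(w')\ge\frac12\|g\|^2\bigl(1-\cos^2(g,Ad)\bigr)$. Since $\Psi(\mathbf 1)=\frac12\|g\|^2$, part (a) completes the proof. □

### A.4 The Exact Number of Passes

**Theorem 3.** *For all $\kappa,\rho>1$, $n$ passes suffice for $\mathcal C(\kappa,\rho)$ if and only if $n\ge n^*(\kappa,\rho)$. Moreover:*

*(i) $n^*=1$ if and only if $(\sqrt\kappa-1)(\sqrt\rho-1)<2$.*

*(ii) $n^*(\kappa,\kappa)=\lfloor\pi/(4\arctan\kappa^{-1/2})\rfloor$.*

*(iii) Eq. 10 holds uniformly for $\kappa,\rho\ge2$.*

*(iv) $n^*\sim\frac\pi4\sqrt{\kappa\rho}/\mathrm{AGM}(\sqrt\kappa,\sqrt\rho)$ as $\min(\kappa,\rho)\to\infty$.*

*Proof.* Sufficiency is Theorem 1. If $n<n^*$ passes sufficed, Theorem 2(a) would give $\frac23c^2\le\delta$ for every $M$. This is false for large $M$.

For (i), the substitution $r\mapsto1/(abr)$ shows that $\mathcal I(\infty)=2\mathcal I((ab)^{-1/2})$. Thus $n^*=1$ exactly when $ab>1$. This inequality rearranges to $\sqrt{\kappa\rho}-1<\sqrt\kappa+\sqrt\rho$, as claimed.

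For (ii), when $a=b$ we have $\mathcal I(y)=\arctan(ay)/a$ and $\arctan a=2\arctan\kappa^{-1/2}$.

For (iii), we have $a=\Theta(\kappa^{-1/2})$, $b=\Theta(\rho^{-1/2})$ and $1/9\le\mathcal I(1)\le1$. By symmetry assume $a\le b$. Splitting the integral at $1/b$ and $1/a$ gives $\mathcal I(\infty)=\Theta\bigl(b^{-1}(1+\log(b/a))\bigr)$.

For (iv), Gauss's formula gives $\mathcal I(\infty)=\pi/(2\,\mathrm{AGM}(a,b))$. In the limit, $\mathcal I(1)\to1$, $a\sim2\kappa^{-1/2}$ and $b\sim2\rho^{-1/2}$. The claim follows because the AGM is monotone and homogeneous. □

### A.5 Failure of the Combined Method

**Theorem 4.** *Suppose $(\sqrt\kappa-1)(\sqrt\rho-1)>2$. There is a problem in $\mathcal C(\kappa,\rho)$ with $K=2$, $N=4$, $w=\mathbf 1$, strongly convex quadratic training losses and a logistic validation loss, with the following property. Apply Eq. 3 and Eq. 4 in any order and with any positive step sizes, changing $\theta$ arbitrarily in between. Stop if the sum of the weights ceases to be positive. Then every application of Eq. 4 strictly decreases $\mathcal L_{val}(\theta)$. However, every weight vector $w'$ produced either satisfies $\Psi(w')>\Psi(\mathbf 1)$ or makes the training loss unbounded below.*

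*Proof.* Let $\alpha'=\sqrt{1-\alpha^2}$ and $\beta'=\sqrt{1-\beta^2}$. The hypothesis says that $ab<1$, that is, $\alpha'\beta'<\alpha\beta$. Take

$$H=I-\alpha\begin{pmatrix}\alpha&\alpha'\\ \alpha'&-\alpha\end{pmatrix},\qquad G=I-\beta\begin{pmatrix}\beta&-\beta'\\ -\beta'&-\beta\end{pmatrix},\qquad x=\begin{pmatrix}1\\0\end{pmatrix},\qquad g=Hx .$$

The eigenvalues of $H$ and $G$ are $1\pm\alpha$ and $1\pm\beta$, and

$$\langle x,Gg\rangle=\alpha'\beta'(\alpha'\beta'-\alpha\beta)<0 .$$

Since $\mathrm{tr}\,H=2$, we can rotate the coordinates so that $H$ has unit diagonal. Use the losses in Eq. 7 with $F=(G^{1/2},-G^{1/2})/\sqrt2$. Let $\mathcal L_{val}(\theta)=\log(1+e^{2\langle g,\theta\rangle})$. This is the logistic loss on the balanced validation set $\{(-2g,+1),(2g,-1)\}$.

The validation gradient is a positive multiple of $g$ everywhere. While the sum of the weights is positive, $\mathrm{diag}(h)$ is a positive multiple of $I$. Hence both updates have the form $\Delta w=c\,F(\theta)^Tg$ with $c>0$. By Eq. 8 and $F\mathbf 1=0$, we get $F\Delta w=c\,Gg$ for every $\theta$.

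In particular, $F(\theta)^Tg\ne0$. In Eq. 4, $\langle g,\Delta\theta\rangle$ is a negative multiple of $\|F(\theta)^Tg\|^2$, so $\mathcal L_{val}(\theta)$ strictly decreases.

On the other hand, every weight vector produced satisfies $Fw'=c'Gg$ with $c'>0$. If $\mathbf 1^Tw'>0$, then Eq. 8 gives

$$\langle g,\theta^*(w')\rangle=-\frac{Nc'}{\mathbf 1^Tw'}\langle x,Gg\rangle>0,$$

and so $\Psi(w')>\log2=\Psi(\mathbf 1)$. If $\mathbf 1^Tw'\le0$, the training loss is concave with a nonzero linear term, so it is unbounded below. □

The proof uses only $FF^T=G$ and $F\mathbf 1=0$. For integer $\rho$, let $e$ and $e'$ be unit eigenvectors of $G$ for $1-\beta$ and $1+\beta$. We may then take the columns $\pm\sqrt{(1-\beta)/2}\,e$ once each and $\pm\sqrt{(1-\beta)/2}\,e'$ with multiplicity $\rho$. This gives the two-group instance described in Section 4.3.
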